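\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1, \, #2 \rangle}

\begin{document}

\title{The Operator Lyapunov Equation with Spectrum in the Open Unit Disk: \\ A Proof by Repeated Squaring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Koopman operators turn the construction of Lyapunov functions into a linear problem, the operator algebraic Lyapunov equation (ALE) $APA^*-P=-Q$.
The main theorem of Tang and Ye states that this equation has a unique Hilbert--Schmidt solution, given by a series, when $A$ is a bounded Hilbert space operator with spectrum in the open unit disk and $Q$ is positive and Hilbert--Schmidt.
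However, both their proof and the textbook one leave the essential step, from the spectrum to the decay of $\|A^t\|$, to the spectral radius formula.
Here we prove the full theorem without that formula. We attach to $A$ a number that is at least halved when $A$ is squared, and that is at least $1/4$ when $\|A\|\geq 1$. Some power of $A$ therefore has norm below $1$, and a geometric series finishes the proof.
\end{abstract}
\noindent\textbf{Key Words:} Koopman operator, Lyapunov equation, Hilbert--Schmidt operator, Spectral radius

\section{Introduction}
A nonlinear system can be studied through its \emph{Koopman operator} $A$, which acts linearly on functions of the state \cite{mauroy}. When these functions form a reproducing kernel Hilbert space (RKHS), Tang and Ye \cite{tangye} encode a decay rate by an operator $Q$ and a Lyapunov function by an operator $P$, linked by the \emph{operator ALE}
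\begin{equation}\label{eq:ale}
    APA^*-P=-Q.
\end{equation}
Their main result \cite[Theorem 1]{tangye} concerns any bounded $A$ on a Hilbert space whose spectrum $\sigma(A)$ lies in the open unit disk $\mD$, and any positive Hilbert--Schmidt (HS) operator $Q$. It asserts that
\begin{equation}\label{eq:series}
    \textstyle P=\sum_{t=0}^\infty A^tQA^{*t}
\end{equation}
is an HS operator and is the only solution of \eqref{eq:ale}.

Once $\|A^t\|$ is known to decay geometrically, summing \eqref{eq:series} is routine; see Bhatia and Rosenthal \cite{bhatia} for series solutions of such equations. The work lies in \emph{deducing this decay from the spectrum}. In \cite{tangye}, as is customary, it is delegated to Gelfand's formula $r(A)=\lim_t\|A^t\|^{1/t}$ \cite{gelfand}. The hard half of that formula, for Hilbert space operators, follows in turn from the theorem (Section \ref{sec:comparison}). Its proof must therefore be counted when proofs of the theorem are compared.

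The usual proof of the formula applies Cauchy's theory to the resolvent \cite[Theorem 10.13]{rudin}. The elementary proofs of Tropp \cite{tropp} and Bochi \cite{bochi} are finite-dimensional. The closest earlier work is that of Rickart \cite{rickart}, whose proof holds in every complex Banach algebra. He averages resolvents over roots of unity and reaches a contradiction by exchanging two limits. Our identity \eqref{eq:duplication} is the derivative of the two-point case of his average. On the unit circle, it is the duplication formula for $1/\sin^2$ that Hofbauer \cite{hofbauer} iterated to sum $\sum 1/n^2$. The identity is thus classical. What we have not seen elsewhere is its use to halve a norm, which removes the limiting argument.

The purpose of this paper is to give the resulting proof.
\begin{itemize}
    \item For bounded $A$ with $\sigma(A)\subset\mD$, we show that $\|A^n\|<1$ for an explicit power of two $n$. The tools are one algebraic identity, the basic norm inequalities, and the boundedness of a continuous function on a closed disk. (See Section \ref{sec:squaring}.)
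    \item The classical summation then gives the theorem of \cite{tangye} on any real or complex Hilbert space, with uniqueness among all bounded operators. (See Section \ref{sec:lyapunov}.)
    \item As a complement, we record the error in $P$ caused by norm errors in $A$ and $Q$, assuming that the perturbed operator also has its spectrum in $\mD$. (See Section \ref{sec:error}.)
\end{itemize}
The complete argument consists of the proofs of Lemma \ref{lem:halving} and Theorem \ref{th:main}. The simplification lies in the lemma, and no novelty is claimed for the summation. Section \ref{sec:example} works out a small example.

\section{Preliminaries}\label{sec:preliminaries}
Throughout, $H$ is a real or complex Hilbert space, not necessarily separable, and all operators are bounded and linear.

\subsection{Spectrum}
For complex $H$, the set $\sigma(A)$ consists of those $\lambda\in\mathbb{C}$ for which $\lambda I-A$ has no bounded inverse. Putting $z=1/\lambda$ gives
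\begin{equation}\label{eq:spectrum}
    \sigma(A)\subset\mD \iff I-zA \text{ is invertible for all } |z|\leq 1.
\end{equation}
For real $H$, the spectrum is that of the complexification of $A$, whose powers have the same norms as those of $A$. We use the elementary fact that inversion is norm-continuous on the set of invertible operators.\footnote{From $Y^{-1}-X^{-1}=Y^{-1}(X-Y)X^{-1}$ we get $\|Y^{-1}\|\leq 2\|X^{-1}\|$ whenever $\|X-Y\|\|X^{-1}\|\leq 1/2$. The same identity then gives $\|Y^{-1}-X^{-1}\|\leq 2\|X^{-1}\|^2\|X-Y\|$.}

\subsection{Hilbert--Schmidt Operators}
\begin{definition}
    An operator $X$ belongs to $\HS(H)$ if $\|X\|_{\HS}^2=\sum_i\|Xu_i\|^2$ is finite for one, and hence every, orthonormal basis $\{u_i\}$.\footnote{In \cite{tangye}, HS operators are also required to be self-adjoint. Theorem \ref{th:main} covers this convention, since $P$ is self-adjoint whenever $Q$ is.}
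\end{definition}
\begin{proposition}[see {\cite[Section VI.6]{reedsimon}}]\label{prop:HS}
    The space $\HS(H)$ is complete under $\|\cdot\|_{\HS}$. For $X\in\HS(H)$ and bounded $B,C$, we have $\|X\|\leq\|X\|_{\HS}$ and $\|BXC\|_{\HS}\leq\|B\|\|X\|_{\HS}\|C\|$.
\end{proposition}

\section{Spectrum--Contraction Relation}\label{sec:squaring}
In this section $H$ is complex. When $I-B$ is invertible, write $k(B)=B(I-B)^{-2}$; this is the \emph{Koebe function} evaluated at $B$. For $\sigma(A)\subset\mD$, define
\[
    K(A)=\max_{|z|\leq 1}\|k(zA)\|.
\]
By \eqref{eq:spectrum}, this is the maximum of a continuous function on the closed disk, so it is finite.

\begin{lemma}\label{lem:halving}
    Suppose that $\sigma(A)\subset\mD$. Then
    \begin{enumerate}
        \item[(i)] $\sigma(A^2)\subset\mD$ and $K(A^2)\leq K(A)/2$;
        \item[(ii)] if $\|A\|\geq 1$, then $K(A)\geq 1/4$.
    \end{enumerate}
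    Consequently, $\|A^n\|<1$ for every power of two $n>4K(A)$.
\end{lemma}
\begin{proof}
    (i) Let $|z|\leq 1$ and $B=zA$. Then $I-B^2=(I-B)(I+B)$ is invertible. Multiplying $4B=(I+B)^2-(I-B)^2$ by $B(I-B^2)^{-2}$ gives
    \begin{equation}\label{eq:duplication}
        4k(B^2)=k(B)+k(-B).
    \end{equation}
    Hence $\|k(z^2A^2)\|\leq K(A)/2$. Since $z^2$ ranges over the whole closed disk, (i) follows.

    (ii) Take $z=1/\|A\|$ and $B=zA$. Then $1=\|B\|=\|k(B)(I-B)^2\|\leq 4K(A)$.

    Finally, for a power of two $n>4K(A)$, repeated use of (i) gives $K(A^n)\leq K(A)/n<1/4$. Applying (ii) to $A^n$ shows that $\|A^n\|<1$.
\end{proof}

\section{Solution of the Operator Lyapunov Equation}\label{sec:lyapunov}
\subsection{Existence and Uniqueness}
We now prove the main theorem. Its case $Q\geq 0$ contains \cite[Theorem 1]{tangye}.

\begin{theorem}\label{th:main}
    Let $A$ be a bounded operator with $\sigma(A)\subset\mD$ on a real or complex Hilbert space $H$, and let $Q\in\HS(H)$. Then $S(A)=\sum_{t=0}^\infty\|A^t\|^2$ is finite, and the series \eqref{eq:series} converges in $\HS(H)$, with $\|P\|_{\HS}\leq S(A)\|Q\|_{\HS}$. Its sum $P$ is the only bounded solution of \eqref{eq:ale}. If $Q$ is self-adjoint or positive, then so is $P$.
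\end{theorem}
\begin{proof}
    Lemma \ref{lem:halving}, applied to the complexification if $H$ is real, gives $n\geq1$ with $q=\|A^n\|<1$. Since $\|A^{jn+s}\|\leq q^j\|A^s\|$,
    \[
        S(A)\leq\frac{1}{1-q^2}\sum_{s=0}^{n-1}\|A^s\|^2<\infty.
    \]
    As $\|A^tQA^{*t}\|_{\HS}\leq\|A^t\|^2\|Q\|_{\HS}$, the series converges absolutely in $\HS(H)$, with the stated bound. Self-adjointness and positivity pass from $Q$ to each term and then to the sum. Shifting the index gives $APA^*=P-Q$. If $X$ is any bounded solution, then $X-P=A(X-P)A^*$, and iterating gives $\|X-P\|\leq\|A^t\|^2\|X-P\|\to 0$. Thus $X=P$.
\end{proof}

The hypothesis is also written as $r(A)<1$ in \cite{tangye}. If this is read as $\limsup_t\|A^t\|^{1/t}<1$, the integer $n$ exists by definition, and the rest of the proof is unchanged.

\subsection{Comparison with Earlier Proofs}\label{sec:comparison}
The decay of $\|A^t\|$ cannot be bypassed, because the theorem of \cite{tangye} implies it. Indeed, if $\sigma(A)\subset\mD$, then $\sigma(cA)\subset\mD$ for some $c>1$, by compactness of the spectrum. Apply the theorem to $cA$ and the orthogonal projection $Q$ onto a unit vector $g$. The terms of \eqref{eq:series} have norm $c^{2t}\|A^tg\|^2$, so these numbers are bounded in $t$. The uniform boundedness principle gives $\|A^t\|=O(c^{-t})$. After rescaling, this is the hard inequality $\limsup_t\|A^t\|^{1/t}\leq\max_{\lambda\in\sigma(A)}|\lambda|$ in Gelfand's formula.

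The analytic proof of that inequality needs holomorphy of the resolvent and Cauchy's integral formula. Rickart's proof \cite{rickart}, in the present notation, runs as follows. One first establishes that $\nu=\lim_n\|A^n\|^{1/n}$ exists and that $\|A^n\|\geq\nu^n$. Supposing $\nu\geq1$, one uses
\begin{equation}\label{eq:rickart}
    (I-z^nA^n)^{-1}=\frac1n\sum_{\omega^n=1}(I-\omega zA)^{-1}
\end{equation}
to see that the left sides are equicontinuous in $z$. They tend to $I$ for $|z|<1/\nu$, and hence also at $z=1/\nu$. This forces $\nu^{-n}A^n\to0$, a contradiction.

Lemma \ref{lem:halving} needs neither the growth rate $\nu$, nor the $n$-point average, nor equicontinuity, nor an exchange of limits. The saving comes from the weights. In \eqref{eq:rickart} they add up to $1$, so a norm bound is only preserved. In $k(B^2)=\frac14k(B)+\frac14k(-B)$ they add up to $1/2$, so the triangle inequality already produces decay.

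\subsection{Lyapunov Function on an RKHS}
Consider a system $x_{t+1}=f(x_t)$ on a set $\mathbb{X}$, and a real RKHS $H_\kappa$ on $\mathbb{X}$ with kernel functions $\kappa_x=\kappa(x,\cdot)$. Following \cite{tangye}, we call $x\mapsto\ip{\kappa_x}{X\kappa_x}$ a \emph{kernel quadratic form}; here $X$ may be any bounded operator.

\begin{corollary}
    Suppose that the Koopman operator $Ag=g\circ f$ is a bounded operator on $H_\kappa$ with $\sigma(A)\subset\mD$.\footnote{We keep this as an assumption. In \cite{tangye} it is derived from conditions on $f$ through an earlier spectrum--stability relation, to which Tang \cite{tang} has since given a correction.} Let $w(x)=\ip{\kappa_x}{Q\kappa_x}$ for a positive $Q\in\HS(H_\kappa)$. Then $v(x)=\ip{\kappa_x}{P\kappa_x}$, with $P$ given by \eqref{eq:series}, is nonnegative and is the only kernel quadratic form satisfying $v\circ f-v=-w$.
\end{corollary}
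\begin{proof}
    Since $P\geq0$, we have $v\geq0$. The reproducing property gives $A^*\kappa_x=\kappa_{f(x)}$, so $v(f(x))=\ip{\kappa_x}{APA^*\kappa_x}=v(x)-w(x)$. The difference $u(x)=\ip{\kappa_x}{X\kappa_x}$ of two solutions satisfies $u=u\circ f$. Hence $|u(x)|=|u(f^t(x))|\leq\|X\|\|A^t\|^2\kappa(x,x)\to0$.
\end{proof}
Uniqueness requires the equality: the inequality $v\circ f-v\leq-w$ is also satisfied by $2v$.

\section{Error of an Estimated Solution}\label{sec:error}
In applications, $A$ and $Q$ are replaced by estimates. Because Theorem \ref{th:main} allows indefinite $Q$, the standard residual argument gives the deterministic part of \cite[Theorem 2]{tangye}. The errors of the estimates are hypotheses here, and we make no claim about their statistical rates.

\begin{corollary}
    Let $A,\hat A$ have spectra in $\mD$, let $Q,\hat Q\in\HS(H)$, and let $P,\hat P$ solve the corresponding operator ALEs. If $\|\hat A-A\|\leq\epsilon$ and $\|\hat Q-Q\|_{\HS}\leq\epsilon$, then
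    \[
        \|\hat P-P\|_{\HS}\leq S(\hat A)\left[\left(1+2\|A\|\|P\|_{\HS}\right)\epsilon+\|P\|_{\HS}\,\epsilon^2\right].
    \]
\end{corollary}
\begin{proof}
    Put $D=\hat A-A$ and $\Delta=\hat P-P$. Subtracting the two equations gives $\hat A\Delta\hat A^*-\Delta=-E$, where
    \[
        E=\hat Q-Q+DPA^*+APD^*+DPD^*.
    \]
    Theorem \ref{th:main} yields $\|\Delta\|_{\HS}\leq S(\hat A)\|E\|_{\HS}$, and Proposition \ref{prop:HS} bounds $\|E\|_{\HS}$ by the bracket.
\end{proof}

\section{Numerical Example}\label{sec:example}
On $\mathbb{C}^2$, take $A=\frac12I+N$ with $N=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$. Then $\sigma(A)=\{1/2\}$, although $\|A\|>1$. Since $N^2=0$,
\[
    k(zA)=\frac{z/2}{(1-z/2)^2}\,I+\frac{z(1+z/2)}{(1-z/2)^3}\,N,
\]
so $K(A)\leq 2+12=14$, and Lemma \ref{lem:halving} guarantees $\|A^{64}\|<1$. The exponent is conservative, as $A^t=2^{-t}(I+2tN)$ gives $\|A^4\|\leq 9/16$. For $Q=I$, the solution is
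\[
    P=\sum_{t=0}^\infty4^{-t}\begin{bmatrix}1+4t^2&2t\\2t&1\end{bmatrix}=\begin{bmatrix}116/27&8/9\\8/9&4/3\end{bmatrix}.
\]

\section{Conclusion}
For a bounded Hilbert space operator with spectrum in $\mD$ and an HS right-hand side, the operator ALE has a unique bounded solution, and this solution is HS. The one nonroutine step, usually supplied by the spectral radius formula, reduces to two inequalities: $K(A^2)\leq K(A)/2$, and $K(A)\geq1/4$ when $\|A\|\geq1$. Their proofs do not use the inner product, so Lemma \ref{lem:halving} also holds for bounded operators on complex Banach spaces. It may therefore be useful for the Koopman operators on reproducing kernel Banach spaces studied in \cite{tang}.

\begin{thebibliography}{99}
\bibitem{mauroy} A. Mauroy, I. Mezi\'c, Y. Susuki (eds.), \emph{The Koopman Operator in Systems and Control}. Springer, 2020.
\bibitem{tangye} W. Tang, X. Ye, Koopman-based estimation of Lyapunov functions: Theory on a reproducing kernel Hilbert space. arXiv:2603.01403, 2026.
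\bibitem{bhatia} R. Bhatia, P. Rosenthal, How and why to solve the operator equation $AX-XB=Y$. \emph{Bull. London Math. Soc.}, 29: 1--21, 1997.
\bibitem{gelfand} I. Gelfand, Normierte Ringe. \emph{Mat. Sbornik}, 9(51): 3--24, 1941.
\bibitem{rudin} W. Rudin, \emph{Functional Analysis}, 2nd ed. McGraw-Hill, 1991.
\bibitem{tropp} J. A. Tropp, An elementary proof of the spectral radius formula for matrices. Online note.
\bibitem{bochi} J. Bochi, Another proof of the spectral radius formula. Online note.
\bibitem{rickart} C. E. Rickart, An elementary proof of a fundamental theorem in the theory of Banach algebras. \emph{Michigan Math. J.}, 5: 75--78, 1958.
\bibitem{hofbauer} J. Hofbauer, A simple proof of $1+\frac1{2^2}+\frac1{3^2}+\cdots=\frac{\pi^2}{6}$ and related identities. \emph{Amer. Math. Monthly}, 109: 196--200, 2002.
\bibitem{reedsimon} M. Reed, B. Simon, \emph{Methods of Modern Mathematical Physics I: Functional Analysis}, revised ed. Academic Press, 1980.
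\bibitem{tang} W. Tang, Koopman operator, Koopman spectrum, and their learning on reproducing kernel Banach spaces. arXiv:2612.23590, 2026.
\end{thebibliography}

\end{document}
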